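\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\newcommand{\p}{\textsc{p}}

\title{Covering and packing mixed-integer linear programs with many constraints: Sublinear separators and a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grobben, Moura and Yaman gave a polynomial-time approximation scheme (PTAS) for a class of covering mixed-integer linear programs with $n$ items and a fixed number $m$ of constraints. We show that the running time is governed by the separators of the item--constraint incidence graph, so that $m$ may be unbounded. For treewidth $w$ we obtain a scheme with exponent $O(w/\epsilon)$. From it we derive a quasi-polynomial-time scheme for every class of incidence graphs with strongly sublinear separators. We also classify the minor-closed classes. Unless $\mathsf P=\mathsf{NP}$, a fully polynomial-time scheme exists exactly when the class excludes some $K_{2,q}$, and a PTAS exists exactly when it excludes some graph. For fixed $m$, we lower the exponent from $m/\epsilon+O(m)$ to $(m-1)/(2\epsilon)+O(m)$. All algorithms are deterministic, accept arbitrary nonnegative integer data and violate no constraint. The same results hold for the packing variant.
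\end{abstract}

\section{Introduction}
We study the covering problem \p\ of Grobben, Moura and Yaman~\cite{GMY}:
\begin{align*}
\min\;\; & \sum_{i\in[n]}\sum_{j\in[m]} v_{ij}x_{ij}+\sum_{i\in[n]} f_iy_i\\
\text{s.t.}\;\; & \sum_{i\in[n]}x_{ij}\ge d_j && \forall j\in[m],\\
& \ell_{ij}y_i\le x_{ij}\le c_{ij}y_i && \forall i\in[n],\ j\in[m],\\
& y_i\in\{0,1\} && \forall i\in[n].
\end{align*}
The data are nonnegative integers written in binary, with $\ell\le c$ and $d>0$. In the \emph{packing variant}, the objective is maximized and the first family of inequalities is reversed. We call $i\in[n]$ an \emph{item} and $j\in[m]$ a \emph{constraint}. The \emph{incidence graph} $G$ has these $N=n+m$ vertices, and an edge $ij$ whenever $c_{ij}>0$. In supplier selection, it records which supplier offers which product. For $\epsilon\in(0,1]$, a feasible solution is \emph{$\epsilon$-approximate} if its value differs from the optimal value $\OPT$ by at most $\epsilon\OPT$.

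The two problems contain set cover and independent set, so neither has a PTAS in general unless $\mathsf P=\mathsf{NP}$~\cite{RS,Z}. The main theorem of~\cite{GMY} is a PTAS for fixed $m$. It extends the scheme of Frieze and Clarke~\cite{FC} and solves $O(n^{m+\lceil m/\epsilon\rceil})$ linear programs. The same paper gives a fully polynomial-time scheme (FPTAS) for $m=1$ under a bound on the ratio of the costs. Single-constraint problems of this kind are also treated by lot-sizing schemes for monotone costs~\cite{CKP}. Two constraints already rule out an FPTAS~\cite{MC} and an efficient PTAS (EPTAS)~\cite{KS}, under the usual assumptions. For the purely binary packing problem, Bringmann, Kulik and W\k{e}grzycki~\cite{BKW} recently reached the time $n^{(m-1)/(2\epsilon)+O(m)}$.

Less is known when $m$ is unbounded and the coefficients are large. For general programs, bounded treewidth gives pseudo-polynomial algorithms~\cite{GOR} or approximately feasible solutions~\cite{BM}. The closest work with exact feasibility concerns demand matching, a binary packing problem in which each item meets two constraints. Shepherd and Vetta~\cite{SV} give an FPTAS on trees. Ahmadian and Friggstad~\cite{AF} give a PTAS on graphs with an excluded minor, by guessing a few large items per constraint and scaling the rest.

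For graph problems without large coefficients, Dvo\v{r}\'ak~\cite{Dthin} extends the technique of Baker~\cite{Baker} to all proper minor-closed classes. On classes with strongly sublinear separators, local search gives a PTAS for several unweighted problems~\cite{HQ}, and weighted monotone first-order maximization problems have a quasi-polynomial-time scheme (QPTAS)~\cite{Dmeta}. We know of no earlier approximation scheme for weighted covering on all such classes.

\subsection*{Contributions}
The table lists our results, which hold for \p\ and for its packing variant. Throughout, running times omit a fixed polynomial in the encoding length.

\begin{center}
\begin{tabular}{lll}
\toprule
Incidence graph & Result & Reference\\
\midrule
strongly sublinear separators & QPTAS & Corollary~\ref{cor:qptas}\\
a fixed excluded minor & PTAS & Theorem~\ref{thm:thin}\\
no $K_{2,q}$ minor, $q$ fixed & FPTAS & Theorem~\ref{thm:fptas}\\
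treewidth $w$ & $n^{(w+1)/\epsilon}(N/\epsilon)^{O(w)}$ & Theorem~\ref{thm:tw}\\
arbitrary, $m$ constraints & $n^{(m-1)/(2\epsilon)}(N/\epsilon)^{O(m)}$ & Theorem~\ref{thm:fixed}\\
\bottomrule
\end{tabular}
\end{center}

An instance with $m$ constraints has treewidth at most $m$. Hence Theorem~\ref{thm:tw} contains the main theorem of~\cite{GMY}, and Theorem~\ref{thm:fixed} more than halves the leading term of its exponent. The FPTAS covers, for example, all outerplanar instances, with no assumption on the costs.

Section~\ref{sec:dec} sets up a decomposition along $G$. Section~\ref{sec:cover} proves the main rounding lemma. Each constraint buys one spare item, and the resulting slack confines its partial sums to a short list. Section~\ref{sec:pack} gives the counterpart for packing. Section~\ref{sec:sep} reduces the treewidth by duplicating items. Section~\ref{sec:fptas} derives the FPTAS from a logarithmic bound on edge connectivity, and shows that no other minor-closed class admits one unless $\mathsf P=\mathsf{NP}$. Open questions appear in Section~\ref{sec:conc}.

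\section{Decomposition along the incidence graph}\label{sec:dec}
Let $E$ be the edge set of $G$ and $\Gamma(u)$ the neighborhood of a vertex $u$. We assume that the instance is feasible and that every constraint has a neighbor. Define
\[
F_i=f_i+\sum_{j}v_{ij}\ell_{ij},\qquad
h_{ij}(\xi)=v_{ij}\max\{0,\ \min\{\xi,c_{ij}\}-\ell_{ij}\}.
\]
Given a set $S$ of selected items, an amount $x_{ij}$ is \emph{admissible} in the following cases: $i\notin S$ and $x_{ij}=0$; or $i\in S$ and $x_{ij}$ lies in $[0,c_{ij}]$ for covering, or in $[\ell_{ij},\infty)$ for packing. A \emph{plan} $(S,x)$ has admissible amounts on $E$ that satisfy all $m$ constraints. Its value is
\[
\val(S,x)=\sum_{i\in S}F_i+\sum_{ij\in E}h_{ij}(x_{ij}).
\]
Every feasible solution is a plan of the same value. Conversely, moving each $x_{ij}$ with $i\in S$ to the nearest point of $[\ell_{ij},c_{ij}]$ turns a plan into a feasible solution of the same value. It therefore suffices to compute plans.

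Order $\Gamma(j)$ by nondecreasing $v_{ij}$ for covering and by nonincreasing $v_{ij}$ for packing, breaking ties by index. For fixed $S$, optimal amounts are found greedily: start from the lower bounds and raise the amounts in this order while their total is below $d_j$. In particular, $\OPT$ is an integer.

The case $\OPT=0$ is easy. For packing, select nothing. For covering, select the items with $F_i=0$ and give each edge its largest admissible amount of zero cost. We thus assume $\OPT\ge1$. We try every power of two $U$ up to $\sum_i f_i+\sum_{ij}v_{ij}c_{ij}$, return the best plan found, and analyze the run with $U\le\OPT<2U$. Set
\[
b=\lceil1/\epsilon\rceil+1,\qquad \eta=\epsilon^2/6,\qquad
\delta=\eta U/N^2,\qquad L=\lceil2N^2/\eta\rceil .
\]
Then $L\delta\ge2U$ and $1/b\le\epsilon/(1+\epsilon)\le\epsilon-3\eta$.

The \emph{grid} $\Xi_{ij}$ consists of $\ell_{ij}$, $c_{ij}$ and, if $v_{ij}>0$, the numbers $\ell_{ij}+k\delta/v_{ij}\le c_{ij}$ with $k\in[L]$. A \emph{profile} of $j$ is a vector $a$ indexed by $\Gamma(j)$ such that, for some $g\in\Gamma(j)$, we have $a_i=c_{ij}$ for $i$ before $g$, $a_g\in\Xi_{gj}$, and $a_i=\ell_{ij}$ for $i$ after $g$. Each constraint has at most $n(L+2)$ profiles. The next lemma is a discretized form of \cite[Theorem~2.2]{GMY}.

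\begin{lemma}\label{lem:profile}
There are a plan $(S,x)$ with $|\val(S,x)-\OPT|\le\eta U$ and a profile $a^j$ of each constraint $j$ such that $x_{ij}=a^j_i$ for all $i\in S\cap\Gamma(j)$.
\end{lemma}
\begin{proof}
Take an optimal $S$ with its greedy amounts. For each $j$, these have the required form, except that one amount $x_{gj}$ may lie outside the grid. Round it to the next grid point, upward for covering and downward for packing. This preserves feasibility. Since $h_{gj}(x_{gj})\le\OPT<L\delta$, it changes the value by at most $\delta$. Finally, $m\delta\le\eta U$.
\end{proof}

Consider a tree decomposition of $G$ of width at most $w$, where $w\ge1$. We put it in \emph{nice} form~\cite{Cygan}, in which each bag is a subset of an original bag. The tree is rooted and has $O(wN)$ nodes. The root and the leaves have empty bags. Every non-leaf node introduces one vertex, forgets one vertex, or joins two children with the same bag. Each vertex is forgotten exactly once.

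For a node $t$, let $X_t$ be its bag, $J_t$ the set of constraints in $X_t$, and $V_t$ the set of vertices forgotten at $t$ or below. Every neighbor of a vertex of $V_t$ lies in $V_t\cup X_t$. Every vertex of $X_t$ is forgotten at a proper ancestor of $t$.

A \emph{partial plan} at $t$ selects a set $S$ of items of $V_t\cup X_t$, gives admissible amounts to the edges with an end in $V_t$, and satisfies the constraints in $V_t$. Its value counts these edges and the items of $S\cap V_t$. Its \emph{load vector} is
\[
\lambda(j)=\sum_{i\in V_t\cap\Gamma(j)}x_{ij}\qquad(j\in J_t),
\]
and its \emph{state} is $(S\cap X_t,\lambda)$. At a leaf there is only the empty partial plan, and at the root the partial plans are the plans. The partial plans at $t$ are exactly those obtained from its children by the following rules.
\begin{itemize}
\item[(R1)] An introduced item is selected or not. An introduced constraint gets load $0$.
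\item[(R2)] When item $i$ is forgotten, choose admissible amounts $x_{ij}$ for $j\in J_t\cap\Gamma(i)$ and add them to the loads.
\item[(R3)] When constraint $j$ is forgotten, choose admissible amounts $x_{ij}$ for $i\in X_t\cap\Gamma(j)$ that satisfy $j$ together with $\lambda(j)$.
\item[(R4)] At a join, unite two partial plans that select the same items of $X_t$. Loads and values add.
\end{itemize}

\section{An approximation scheme for bounded treewidth}\label{sec:cover}
This section treats covering. There may be exponentially many load vectors, and rounding them may destroy feasibility. We show that some near-optimal plan uses only load vectors from a short explicit list. Singling out expensive items goes back to~\cite{FC}. Creating slack in order to round small items is used for packing in~\cite{AF,BKW}.

Given a profile $a$ of $j$, the \emph{price} of $i\in\Gamma(j)$ is $p_{ij}=F_i+h_{ij}(a_i)$. A \emph{label} of $j$ is a triple $(a,\tau,\theta)$, where $a$ is a profile, $\tau$ is one of its prices or $-\infty$, and $\theta$ is an entry of $a$ or $0$. There are $(N/\epsilon)^{O(1)}$ labels. An item $i\in\Gamma(j)$ is \emph{heavy} if $a_i>\theta$ and \emph{light} otherwise. For a label and vertex sets $V$ and $Z$, define
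\[
\Lambda_j(V,Z)=\Biggl\{\frac{k\theta}{n}+
\sum_{\substack{i\in V\cap\Gamma(j)\text{ heavy}\\ p_{ij}\le\tau\text{ or }i\in Z}}a_i
\ :\ k=0,1,\dots,n^2\Biggr\}.
\]

\begin{lemma}\label{lem:round}
List some of the constraints in any order, and fix a set $D_j\subseteq\Gamma(j)$ for each listed $j$. There are a plan $(S',x')$ of value at most $(1+\epsilon-\eta)\OPT$ and, for each listed $j$, a label and a set $R_j\subseteq D_j$ with $|R_j|\le b$, such that the following holds. Let $R$ be the union of all sets $R_j$, and let $R_{\le j}$ be the union of those listed no later than $j$.
\begin{enumerate}
\item[(i)] If $j$ is listed, $V\cap\Gamma(j)\subseteq D_j$ and $R_{\le j}\cap V\subseteq Z\subseteq R$, then $\sum_{i\in V\cap\Gamma(j)}x'_{ij}\in\Lambda_j(V,Z)$.
\item[(ii)] If $j$ is not listed, then $x'_{ij}\in\Xi_{ij}\cup\{0\}$ for all $i\in\Gamma(j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
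Take $(S,x)$ and the profiles from Lemma~\ref{lem:profile}, and process the listed constraints in order. For constraint $j$, consider the items of $S\cap D_j$ that lie in no earlier set $R_{j'}$. If there are at least $b$ of them, let $R_j$ consist of $b$ with the largest prices $p_{ij}$, and let $\tau_j$ be the least price in $R_j$. Otherwise put all of them in $R_j$ and set $\tau_j=-\infty$.

Among the items $i\in D_j\setminus S$ with $p_{ij}\le\tau_j$, let $e_j$ maximize $a^j_i$, and let $\theta_j$ be this maximum. Set $\theta_j=0$ if there is no such item. The label of $j$ is $(a^j,\tau_j,\theta_j)$. By construction:
\begin{enumerate}
\item[(a)] every $i\in S\cap D_j$ lies in $R_{\le j}$ or has $p_{ij}\le\tau_j$;
\item[(b)] every heavy $i\in D_j$ with $p_{ij}\le\tau_j$ lies in $S$.
\end{enumerate}

To obtain $(S',x')$, do the following for each listed $j$ with $\theta_j>0$. Select $e_j$ and set $x'_{e_jj}=\theta_j$. For each light $i\in S\cap D_j$, round $x_{ij}$ down to a multiple of $\theta_j/n$. All other amounts stay unchanged, which gives (ii). The rounding loses at most $\theta_j$ in constraint $j$, and $e_j$ supplies this amount. Hence $(S',x')$ is a plan.

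The addition of $e_j$ costs at most $p_{e_jj}\le\tau_j\le\frac1b\sum_{i\in R_j}p_{ij}$. The sets $R_j$ are disjoint subsets of $S$, so $\sum_j\sum_{i\in R_j}p_{ij}\le\val(S,x)$. Therefore
\[
\val(S',x')\le(1+1/b)(1+\eta)\OPT\le(1+\epsilon-\eta)\OPT .
\]

It remains to prove (i). A heavy item $i\in V\cap\Gamma(j)$ has $x'_{ij}=a^j_i$ if $i\in S$, and $x'_{ij}=0$ otherwise. By (a), (b) and $Z\subseteq R\subseteq S$, it lies in $S$ if and only if $p_{ij}\le\tau_j$ or $i\in Z$. Each of the at most $n$ light items contributes a multiple of $\theta_j/n$ between $0$ and $\theta_j$.
\end{proof}

Listing the constraints from the root downward ensures that each bag needs to know only its own sets $R_j$.

\begin{lemma}\label{lem:local}
List all constraints by nondecreasing depth of the nodes that forget them. Let $D_j$ consist of the neighbors of $j$ that are forgotten below the node that forgets $j$. Then, for every node $t$ and every $j\in J_t$,
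\[
V_t\cap\Gamma(j)\subseteq D_j\qquad\text{and}\qquad
R_{\le j}\cap V_t\subseteq\bigcup_{j'\in J_t}R_{j'} .
\]
\end{lemma}
\begin{proof}
The first inclusion holds because $j$ is forgotten at a proper ancestor of $t$. For the second, let $i\in R_{j'}\cap V_t$ with $j'$ listed no later than $j$. Since $j'$ is adjacent to $i$, it lies in $V_t\cup X_t$. All constraints of $V_t$ are listed after $j$, so $j'\in J_t$.
\end{proof}

Let $\omega\le w+1$ be the largest number of constraints in a bag. For a node $t$, let $X_t^+$ be the union of the bags of $t$ and its children. This set is itself a bag. A \emph{record} at $t$ is a tuple of load vectors $\lambda_s$, one for each $s$ among $t$ and its children, obtained as follows. Choose a set $Z$ of at most $\omega b$ items and a label for each constraint of $X_t^+$. Then choose $\lambda_s(j)\in\Lambda_j(V_s,Z)$ for all such $s$ and all $j\in J_s$. The records at $t$ can be enumerated, and their number is at most
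\begin{equation}\label{eq:records}
2n^{\omega b}(N/\epsilon)^{O(\omega)}\le n^{\omega/\epsilon}(N/\epsilon)^{O(\omega)}.
\end{equation}

\begin{algorithm}[ht]
\caption{Approximation scheme on a nice tree decomposition.}\label{alg:tw}
\begin{algorithmic}[1]
\State Store the empty partial plan at each leaf
\For{each non-leaf node $t$, from the leaves upward}
\For{each record at $t$ and each selection of items of $X_t^+$}
\State Look up the partial plans with these states at the children of $t$
\State Apply the rule of $t$; in (R2) the record fixes the amounts, in (R3) choose them greedily
\If{this gives a partial plan with the prescribed state}
\State Store it, keeping only one partial plan of best value per state
\EndIf
\EndFor
\EndFor
\State \Return the plan stored at the root, if any
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tw}
Given a tree decomposition of $G$ of width at most $w$ with at most $\omega$ constraints per bag, an $\epsilon$-approximate solution of \p\ can be computed in time $n^{\omega/\epsilon}(N/\epsilon)^{O(w)}$. In particular, time $n^{(w+1)/\epsilon}(N/\epsilon)^{O(w)}$ suffices whenever $G$ has treewidth at most $w$.
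\end{theorem}
\begin{proof}
Let $(S',x')$ be the plan of Lemma~\ref{lem:round} for the choices of Lemma~\ref{lem:local}. At a node $t$, let $Z$ be the union of the sets $R_j$ over the constraints of $X_t^+$. The two lemmas show that the load vectors of $x'$ at $t$ and its children form a record.

We claim that, at each node, Algorithm~\ref{alg:tw} stores a partial plan with the same state as the restriction of $(S',x')$ and a value at least as good. This is clear at the leaves. At any other node, consider the iteration with the record and the selection of $(S',x')$. By induction, the lookups succeed. Rules (R1), (R2) and (R4) then act exactly as they do in $(S',x')$. In (R3), the greedy amounts are optimal for the given load and selection. This proves the claim, and at the root it gives the approximation guarantee.

The running time follows from~\eqref{eq:records}, since there are at most $2^{w+1}$ selections and all numbers have polynomial length. If no decomposition is given, one can be found in time $N^{O(w)}$~\cite{ACP}.
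\end{proof}

For fixed $m$, Lemma~\ref{lem:round} combines with two ideas of~\cite{BKW}: one constraint needs no slack, and the guessed items can be split into two halves.

\begin{theorem}\label{thm:fixed}
An $\epsilon$-approximate solution of \p\ can be computed in time $n^{(m-1)/(2\epsilon)}(N/\epsilon)^{O(m)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:round} to the list $1,\dots,m-1$ with $D_j=\Gamma(j)$, and put $\mu=\lceil(m-1)b/2\rceil$. For some $s$, each of the two halves $[s]$ and $[n]\setminus[s]$ contains at most $\mu$ items of $R$. We try every $s$.

Fix a half, and let $Z$ be its intersection with $R$. For each initial segment $V$ of the half and each $j<m$, the load of $x'$ on $V$ lies in $\Lambda_j(V,Z)$. Thus the pair of load vectors of two consecutive initial segments, restricted to $j<m$, lies in an explicit list of size $n^\mu(N/\epsilon)^{O(m)}$.

Scan the half item by item. Each pair in the list fixes the amounts $x_{ij}$, $j<m$, of the new item $i$. Try both decisions for $i$ and every $x_{im}\in\Xi_{im}\cup\{0\}$, and discard inadmissible choices. Round the total cost of $i$ up to a multiple of $\delta$. For each load vector and each accumulated rounded cost up to $2L\delta$, keep one choice with the largest load in constraint $m$. By induction, the final table has an entry with the same rounded cost and the same first $m-1$ loads as $(S',x')$ on this half, and with at least its $m$-th load. The bound $2L\delta$ does no harm, because the rounded cost of $(S',x')$ is at most
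\[
(1+\epsilon-\eta)\OPT+n\delta\le(1+\epsilon)\OPT\le2L\delta.
\]

For each pair of rounded costs, search for one entry from each half whose loads sum to at least $d$, and return the pair of least rounded cost. For tables of size $M$, this is a dominance search in dimension $m$ and takes time $M\cdot O(\log M)^m$~\cite{Bentley}. Here $M=n^\mu(N/\epsilon)^{O(m)}$, $\log M=(N/\epsilon)^{O(1)}$ and $\mu\le(m-1)/(2\epsilon)+m$.
\end{proof}

\section{An approximation scheme for packing problems}\label{sec:pack}
For packing, slack comes from removing an item.

\begin{lemma}\label{lem:pack}
Lemma~\ref{lem:round} holds for the packing variant, with a plan of value at least $(1-\epsilon+\eta)\OPT$.
\end{lemma}
\begin{proof}
Take $(S,x)$ and the profiles from Lemma~\ref{lem:profile}. The profit of $i\in S$ is $\pi_i=F_i+\sum_jh_{ij}(x_{ij})$. Process the listed constraints in order, and set every $\tau_j=-\infty$. Consider the items of $S\cap D_j$ that lie in no earlier set $R_{j'}$. If there are fewer than $b$, put all of them in $R_j$ and set $\theta_j=0$. Otherwise, let $R_j$ consist of $b$ with the largest amounts $a^j_i$. In that case let $\theta_j$ be the least of these amounts, and let $e_j\in R_j$ have least profit.

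Remove all items $e_j$ from $S$ to obtain $S'$, and set all their amounts to zero. The sets $R_j$ are disjoint, so this loses at most $\val(S,x)/b$. For each listed $j$ with $\theta_j>0$, round the amounts $x_{ij}$ of the light items $i\in S'\cap D_j$ up to multiples of $\theta_j/n$. This adds at most $\theta_j$ to constraint $j$, while the removal of $e_j$ frees at least $\theta_j$. We obtain a plan of value at least $(1-1/b)(1-\eta)\OPT\ge(1-\epsilon+\eta)\OPT$.

Finally, replace each $R_j$ by $R_j\cap S'$. Every heavy item of $S'\cap D_j$ lies in $R_{\le j}$, and $R\subseteq S'$. So, for $V$ and $Z$ as in (i), a heavy item of $V\cap\Gamma(j)$ is selected if and only if it lies in $Z$. Each light item contributes a multiple of $\theta_j/n$ between $0$ and $\theta_j$. This proves (i), and (ii) is immediate.
\end{proof}

\begin{theorem}\label{thm:pack}
Theorems~\ref{thm:tw} and~\ref{thm:fixed} hold for the packing variant.
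\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:pack} in place of Lemma~\ref{lem:round}. The proof of Theorem~\ref{thm:tw} is unchanged. In the proof of Theorem~\ref{thm:fixed}, round the profits down and keep the smallest $m$-th load. Then search for loads that sum to at most $d$, and return the pair of largest rounded profit.
\end{proof}

The assignment-type problem \textsc{q} of~\cite{GMY} has a binary variable $y_{ij}$ for each pair and additional constraints $\sum_jy_{ij}\le t_i$. It is a packing instance with one item per pair. Its incidence graph is contained in a subdivision of $K_{n,m}$, which has treewidth at most $m+1$. Thus the PTAS for \textsc{q} with fixed $m$ is also a special case of Theorem~\ref{thm:pack}.

\section{Approximation schemes for sublinear separators}\label{sec:sep}
A class of graphs has \emph{strongly sublinear separators} if there are constants $C,\gamma>0$ with the following property. Every $\sigma$-vertex subgraph of a member has a set of at most $C\sigma^{1-\gamma}$ vertices whose removal leaves components of at most $2\sigma/3$ vertices. All proper minor-closed classes have this property. So do many classes that contain every graph as a minor, such as three-dimensional grids and graphs drawn with boundedly many crossings per edge.

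A \emph{splitting} of $G$ replaces each item $i$ by $\nu(i)\ge1$ copies and gives each edge at $i$ to one of them. Constraints are never split. After discarding surplus copies without edges, a splitting has at most $N^2$ vertices. A \emph{$(k,w)$-family} is a nonempty list of splittings of treewidth at most $w$ in which, for every item $i$, the average of $\nu(i)$ is at most $1+1/k$.

\begin{lemma}\label{lem:split}
Given a $(\lceil3/\epsilon\rceil,w)$-family of $M$ splittings, an $\epsilon$-approximate solution of \p\ or of its packing variant can be computed in time $M(N/\epsilon)^{O(w/\epsilon)}$.
\end{lemma}
\begin{proof}
For covering, each splitting defines an instance of \p. The edges keep their data. A copy of $i$ receives the fixed cost $F_i-\sum_jv_{ij}\ell_{ij}\ge0$, where the sum runs over its own edges. Selecting any copy of $i$ in a plan then costs $F_i$. A plan of this instance gives a plan of the original one of no greater value: keep the amounts, and select $i$ if some copy is selected. Conversely, take an optimal plan $(S,x)$ and select all copies of its items. This costs $\OPT+\sum_{i\in S}(\nu(i)-1)F_i$, whose average over the family is at most $(1+\epsilon/3)\OPT$.

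For packing, delete the items with $\nu(i)\ge2$. The remaining incidence graph is a subgraph of the splitting, and its plans are plans of the original instance. Each item is deleted in at most an $\epsilon/3$ fraction of the family. Hence the average optimal value is at least $(1-\epsilon/3)\OPT$.

In both cases, solve each instance with accuracy $\epsilon/3$ by Theorem~\ref{thm:tw} or~\ref{thm:pack}, and return the best result.
\end{proof}

For some classes, families of bounded treewidth follow from the thin systems of overlays of Dvo\v{r}\'ak. We use the case of radius one of his result.

\begin{theorem}[{\cite[Corollaries 5.16 and 5.22]{Dthin}}]\label{thm:dvorak}
Let $\mathcal G$ be a proper minor-closed class, or a subgraph-closed class of bounded maximum degree with strongly sublinear separators. For every $k$ there are a constant $w$ and a polynomial-time algorithm that, given $G\in\mathcal G$, returns a list of homomorphisms $\psi\colon H\to G$ with the following properties. Each $H$ has treewidth at most $w$. In each $H$, every vertex $u$ of $G$ has a preimage whose neighborhood is mapped onto $\Gamma(u)$. For every $u$, the average of $|\psi^{-1}(u)|$ over the list is at most $1+1/k$.
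\end{theorem}

\begin{theorem}\label{thm:thin}
Let $\mathcal G$ be as in Theorem~\ref{thm:dvorak}. Then \p\ and its packing variant admit a PTAS on instances with $G\in\mathcal G$. This remains true after adding a fixed number of designated constraints with arbitrary neighborhoods.
\end{theorem}
\begin{proof}
In each $H$, keep for every constraint $j$ one preimage whose neighborhood is mapped onto $\Gamma(j)$. For each $i\in\Gamma(j)$, keep one edge from it to a preimage of $i$. Together with the preimages of the items, this subgraph is a splitting, so we obtain a $(k,w)$-family. An added constraint can be joined to any one copy of each of its neighbors, which raises the treewidth by at most one. Now apply Lemma~\ref{lem:split}.
\end{proof}

We next construct families without an excluded minor or a degree bound. A \emph{$K_\kappa$ minor of depth $\rho$} consists of $\kappa$ disjoint and pairwise adjacent vertex sets, each inducing a connected graph of radius at most $\rho$. The following lemma is a variant of the separator theorem of Plotkin, Rao and Smith~\cite{PRS}. Building a minor from random root paths in a sequence of trees follows an idea of Bonnet et al.~\cite{Bonnet}. We write $H_X$ for the graph obtained from $H$ by deleting all edges incident with $X$.

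\begin{lemma}\label{lem:far}
Let $r\ge1$ and $\kappa\ge2$ be integers, and let $\rho=r(\lfloor\log_2N\rfloor+1)$. Let $H$ be a graph with $\sigma$ vertices, $2\le\sigma\le N$, and no $K_\kappa$ minor of depth $\rho$. In polynomial time one can find a set $X$ of at most $2\kappa^5(\rho+1)^2$ vertices, and sets $A$ and $B$ of at least $\sigma/20$ vertices each, such that the distance from $A$ to $B$ in $H_X$ exceeds $r$.
\end{lemma}
\begin{proof}
Put $\zeta=1/(2\kappa^4(\rho+1))$ and start with $X=\emptyset$. In round $\alpha=1,\dots,\kappa$, look for a ball of radius $\rho$ in $H_X$ with at least $3\sigma/4$ vertices, and stop if there is none. Otherwise let $T_\alpha$ be a breadth-first tree of this ball. It avoids the current $X$, whose vertices are isolated in $H_X$. Add to $X$ every vertex whose subtree in $T_\alpha$ has at least $\zeta\sigma$ vertices. These include the root, and there are at most $1/\zeta$ of them on each level. So $X$ obeys the stated bound.

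Suppose that all $\kappa$ rounds find a ball. For each unordered pair $\{\alpha,\beta\}$, choose a vertex of $T_\alpha\cap T_\beta$ uniformly and independently. There are at least $\sigma/2$ choices. Let $P_{\alpha\beta}$ be the path in $T_\alpha$ from the root to the chosen vertex.

Consider $P_{\alpha\beta}$ and $P_{\alpha'\beta'}$ with $\alpha<\alpha'$ and $\{\alpha,\beta\}\ne\{\alpha',\beta'\}$. These paths are independent. The second has at most $\rho+1$ vertices, and none of them was added to $X$ in round $\alpha$. Each therefore lies on $P_{\alpha\beta}$ with probability less than $2\zeta$. There are fewer than $\kappa^4$ such pairs of paths, so for some choice every such pair is disjoint.

Fix this choice. For $\alpha<\beta$, cut $P_{\alpha\beta}$ just before its first vertex on $P_{\beta\alpha}$. The root of $T_\alpha$ survives because it is not in $T_\beta$. The sets $\bigcup_\beta P_{\alpha\beta}$, for $\alpha\in[\kappa]$, now form a $K_\kappa$ minor of depth $\rho$, a contradiction.

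Hence we reach a set $X$ for which every ball of radius $\rho$ in $H_X$ has fewer than $3\sigma/4$ vertices. Start with $A=\emptyset$ and $B=V(H)$, and repeat the following while $|B|>9\sigma/10$. Pick $u\in B$, and let $B_s$ be the set of vertices of $B$ within distance $sr$ of $u$ in $H_X$. Take the least $s\ge0$ with $|B_{s+1}|\le2|B_s|$. Add $B_s$ to $A$ and remove $B_{s+1}$ from $B$.

The distance from $A$ to $B$ always exceeds $r$. In each step $2^s\le N$, so $(s+1)r\le\rho$ and fewer than $3\sigma/4$ vertices are removed. Thus $|B|>3\sigma/20$ at the end. At least $\sigma/10$ vertices are removed in total, and at least half of them join $A$.
\end{proof}

\begin{theorem}\label{thm:shallow}
There is a depth $\rho=O(\epsilon^{-1}\log^2N)$ with the following property. If $G$ has no $K_\kappa$ minor of depth $\rho$, then an $\epsilon$-approximate solution of \p\ or of its packing variant can be computed, given $\kappa$, in time
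\[
(N/\epsilon)^{O(\kappa^5\epsilon^{-3}\log^5N)}.
\]
\end{theorem}
\begin{proof}
Let $k=\lceil3/\epsilon\rceil$, $D=\lceil14\log_2N\rceil$ and $r=4kD+1$, and define $\rho$ as in Lemma~\ref{lem:far}. We build a random splitting in $D$ rounds. We maintain disjoint subgraphs of the current splitting, called \emph{pieces}, starting with $G$ itself. Each piece contains at most one copy of each item, so it is isomorphic to a subgraph of $G$.

In each round, draw one number $s\in[2kD]$ uniformly. Apply Lemma~\ref{lem:far} to every piece $H$ with at least two vertices, and set $X$ aside. Let $\Delta(u)$ be the distance from $A$ to $u$ in $H_X$. Put a vertex $u$ of $H-X$ on the first side if $\Delta(u)\le2s$, and on the second side otherwise. If an item has neighbors in $H-X$ on the opposite side, create a new copy on that side and give it these edges. The two sides replace $H$ as pieces, and no edge joins them.

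The first side contains only vertices, or copies of vertices, with $\Delta\le2s+1\le r$, so it misses $B$. The second contains only those with $\Delta\ge2s>0$, so it misses $A$. Each side thus has at most $19/20$ times as many vertices as $H$. After $D$ rounds, every piece has at most one vertex.

The recursion tree yields a tree decomposition of the final splitting. The bag of a piece contains all vertices set aside at it or at its ancestors. The bag of a leaf also contains its own vertex, if any. Since sibling pieces are not adjacent, every edge lies in a bag. The width is at most $w=2D\kappa^5(\rho+1)^2=O(\kappa^5\epsilon^{-2}\log^5N)$.

An item copy $u$ is duplicated only if $\Delta(u)\in\{2s,2s+1\}$, and $\Delta$ does not depend on the current $s$. Given the earlier rounds, this has probability at most $1/(2kD)$. So the expectation of $\nu(i)$ is at most
\[
\bigl(1+1/(2kD)\bigr)^D\le1+1/k.
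\]
Enumerating all $(2kD)^D=(N/\epsilon)^{O(\log N)}$ outcomes gives a $(k,w)$-family, and Lemma~\ref{lem:split} applies.
\end{proof}

\begin{corollary}\label{cor:qptas}
On every class of incidence graphs with strongly sublinear separators, \p\ and its packing variant admit an approximation scheme with running time $\exp\bigl((\epsilon^{-1}\log N)^{O(1)}\bigr)$.
\end{corollary}
\begin{proof}
Dvo\v{r}\'ak and Norin~\cite{DN} prove that, in such a class, the minors of depth $\rho$ have average degree bounded by a polynomial in $\rho$. So Theorem~\ref{thm:shallow} applies with $\kappa=\rho^{O(1)}$.
\end{proof}

\section{FPTAS and a trichotomy for minor-closed classes}\label{sec:fptas}
Fix $q\ge2$. A graph with no $K_{2,q}$ minor has treewidth at most $w=2q-2$~\cite{BLTT}. The extra property that leads to an FPTAS is the following.

\begin{lemma}\label{lem:cut}
In a simple $N$-vertex graph with no $K_{2,q}$ minor, any two vertices $u\ne u'$ can be separated by deleting $O(q^3\log N)$ edges.
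\end{lemma}
\begin{proof}
We grow disjoint connected sets $A$ and $B$, starting from $\{u\}$ and $\{u'\}$. The other vertices are \emph{free}. A component of the graph induced by the free vertices is \emph{contested} if it has neighbors in both $A$ and $B$. Since there is no $K_{2,q}$ minor, fewer than $q$ components are contested, and fewer than $q$ free vertices have neighbors in both sets. Let
\[
\Phi=e(A,B)+\sum_{z\text{ free}}\min\{|\Gamma(z)\cap A|,\ |\Gamma(z)\cap B|\},
\]
where $e(A,B)$ is the number of edges between $A$ and $B$. Initially $\Phi\le q$.

To \emph{absorb} a free vertex, take a shortest path from it to $A\cup B$, and let $P$ be the free part of this path. Only the last vertex $z$ of $P$ has neighbors in $A\cup B$. Add $P$ to a set in which $z$ has the most neighbors. Then $e(A,B)$ grows by exactly the term of $z$, which leaves the sum. Since the path is shortest, each remaining free vertex has at most three neighbors on $P$, so its term grows by at most three. Fewer than $q$ terms are positive afterwards. Hence an absorption increases $\Phi$ by at most $3q$.

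We work in rounds. In each contested component $C$, the treewidth bound gives a set of at most $w+1$ vertices whose removal leaves components of size at most $|C|/2$. Absorb these vertices one at a time, skipping those that are no longer free. The paths used stay inside $C$, so other components are unaffected. Each round halves the largest size of a contested component. After $\lfloor\log_2N\rfloor+1$ rounds none is left, and the edges between $A$ and $B$ separate $u$ from $u'$. Their number is at most
\[
\Phi\le q+3q^2(w+1)(\lfloor\log_2N\rfloor+1).\qedhere
\]
\end{proof}

Take a nice tree decomposition of $G$ of width at most $w$. From now on we consider only partial plans with $x_{ij}\in\Xi_{ij}$ for selected items $i$. The \emph{score} of a partial plan is obtained from its value by dividing each term $F_i$ or $h_{ij}(x_{ij})$ by $\delta$ and rounding it to an integer, upward for covering and downward for packing. We discard partial plans of score above $2L$. The \emph{key} of a partial plan at $t$ consists of $S\cap X_t$ and its score. Among load vectors with the same key, one \emph{dominates} another if it is coordinatewise at least as large for covering, or at most as large for packing.

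\begin{lemma}\label{lem:pareto}
If $G$ has no $K_{2,q}$ minor, then at each node, each key has at most $N^{O(q^5)}(2L+1)^{w+1}$ undominated load vectors.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cut} to each pair of constraints of $J_t$, and let $W$ be the set of item ends of all the edges obtained. Then $|W|=O(q^5\log N)$, and the constraints $j\in J_t$ lie in distinct components $C_j$ of $G-W$.

The \emph{$j$-part} of a partial plan consists of its decisions on the items of $C_j$ and its amounts on the edges whose constraint lies in $C_j$. The \emph{type} of a partial plan consists of $S\cap W$ and the scores of its $j$-parts for $j\in J_t$. There are at most $2^{|W|}(2L+1)^{w+1}$ types.

Take two partial plans with the same key and type, and replace the $j$-part of the first by that of the second. Constraints of $C_j$ have neighbors only in $C_j\cup W$, and items of $C_j$ have neighbors only in $C_j$. So the result is again a partial plan with this key and type. It has the $j$-th load of the second partial plan and all other loads of the first. Doing this for every $j\in J_t$, we obtain one load vector that dominates all others of the same key and type.
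\end{proof}

\begin{theorem}\label{thm:fptas}
For every fixed $q$, \p\ and its packing variant admit an FPTAS on instances whose incidence graph has no $K_{2,q}$ minor.
\end{theorem}
\begin{proof}
We use dominance pruning in the manner of Nemhauser and Ullmann~\cite{NU}. From the leaves upward, apply (R1)--(R4) in all possible ways to the stored partial plans. There are at most $(L+2)^{w}$ choices of amounts in (R2) or (R3). For each key, store one partial plan per undominated load vector.

If a partial plan at a child is replaced by one with the same key and a dominating load vector, then every extension remains feasible. The extension has the same key as before and a dominating load vector. Scores never decrease under extension. By induction, the table at each node therefore holds exactly the undominated load vectors of each key. By Lemma~\ref{lem:pareto}, the running time is polynomial in $N$ and $1/\epsilon$. The set $W$ is needed only in the analysis.

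Return the plan of best score at the root. The value of a plan has at most $n+|E|\le N^2$ terms, so $\delta$ times its score differs from its value by at most $\eta U$. For the plan of Lemma~\ref{lem:profile}, $\delta$ times the score is thus within $2\eta U$ of $\OPT$. In particular, this score is at most $2L$. By the direction of the rounding, the value of the returned plan is at least as good as $\delta$ times its score. Hence it is within $2\eta U\le\epsilon\OPT$ of $\OPT$.
\end{proof}

\begin{theorem}\label{thm:tri}
Let $\mathcal G$ be a minor-closed class, and consider \p\ or its packing variant on instances with $G\in\mathcal G$.
\begin{enumerate}
\item[(i)] If some $K_{2,q}$ is not in $\mathcal G$, there is an FPTAS.
\item[(ii)] If $\mathcal G$ contains every $K_{2,q}$ but not every graph, there is a PTAS. There is no FPTAS unless $\mathsf P=\mathsf{NP}$, and no EPTAS unless $\mathsf{FPT}=\mathsf W[1]$.
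\item[(iii)] If $\mathcal G$ contains every graph, there is no PTAS unless $\mathsf P=\mathsf{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithms are those of Theorems~\ref{thm:fptas} and~\ref{thm:thin}, and (iii) follows from~\cite{RS,Z}. The lower bounds in (ii) use the reduction of~\cite{MC,KS}, which we recall.

Given positive integers $z_1,\dots,z_n$, $T$ and $k$, it is $\mathsf{NP}$-hard to decide whether exactly $k$ of the $z_i$ sum to $T$. It is also $\mathsf W[1]$-hard with parameter $k$~\cite{DF}. Choose $M$ larger than $T$ and all $z_i$. Take two constraints, $f_i=1$, $v=0$, and
\[
\ell_{i1}=c_{i1}=M+z_i,\qquad \ell_{i2}=c_{i2}=M-z_i,\qquad d=(kM+T,\ kM-T).
\]
The incidence graph is $K_{2,n}$. Adding the two constraints shows that a cover has at least $k$ items and a packing has at most $k$. In both cases, a set of $k$ items is feasible if and only if its numbers sum to $T$. Accuracy $\epsilon=1/(k+1)$ therefore decides the question.
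\end{proof}

\section{Conclusion and further research}\label{sec:conc}
The approximability of \p\ does not depend on having few constraints. Strongly sublinear separators in the incidence graph suffice for an approximation scheme, and Theorem~\ref{thm:tri} determines the best type of scheme on every minor-closed class.

Our scheme for general classes with strongly sublinear separators is only quasi-polynomial, and we do not know whether a PTAS exists. By Lemma~\ref{lem:split}, it would suffice to construct $(k,w)$-families in polynomial time with $w$ independent of $N$. The exponent of our FPTAS grows with $q$, and it is open whether this can be avoided. Bounded integer variables and piecewise-linear costs, both proposed in~\cite{GMY}, remain to be studied in this setting.

\end{document}
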